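# Randomized Alternative DC Algorithm and the Global Oracle Complexity of Lipschitz Partial DC Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial DC programming and the alternative DC algorithm (ADCA) were proposed by Le Thi, Huynh and Pham Dinh for problems

$$\min f(x,y)\quad\text{s.t.}\quad (x,y)\in X\times Y\subseteq\mathbb R^n\times\mathbb R^m,$$

whose objective is DC in each block separately. The known theory of ADCA concerns critical points. In this paper we determine the cost of solving such programs globally. We assume that $X,Y$ are convex bodies, and that the convex components are continuous and uniformly Lipschitz in their own block. For fixed $n,m\ge1$, the least number of local evaluations and convex block subproblems with which a randomized algorithm finds an $\varepsilon$-global solution is, in the worst case, of exact order

$$\varepsilon^{-(n+m)/2}\,\big(\log(1/\varepsilon)\big)^{(n+m)/2-1}.$$

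This order is attained by restarting ADCA from independent, uniformly distributed primal-dual points. At the price of four more logarithmic factors, one deterministic list of starting points serves all such programs on $X\times Y$. Under the same assumptions, we find the exact randomized order for any number of blocks.

**Keywords:** partial DC program, DC algorithm, global optimization, multistart, oracle complexity, volume product

**Mathematics Subject Classification.** 90C26, 90C60, 65K05, 52A40

## 1 Introduction

DC programming and DCA, which go back to Pham Dinh Tao and were developed with Le Thi Hoai An, treat a nonconvex program through a sequence of convex ones (see [12], [16]). The method is local. Still, a recurring observation in this literature is that DCA often reaches a global solution when it is started well. It is therefore natural to ask how to choose the starting points, how many are needed, and whether another use of the same convex subproblems could do better.

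We study these questions for the *partial DC programs* of Le Thi, Huynh and Pham Dinh [11]:

$$(P)\qquad f^*=\min\{f(x,y):\ (x,y)\in X\times Y\},$$

where $X\subset\mathbb R^n$ and $Y\subset\mathbb R^m$ are convex bodies, and each partial function has a DC decomposition

$$f(x,y)=g_y(x)-h_y(x)=g_x(y)-h_x(y).\tag{1}$$

Throughout Sections 1–3 we write $d=n+m$. A feasible point with $f\le f^*+\varepsilon$ is called an *$\varepsilon$-global solution*.

The alternative DC algorithm of [11] takes a DCA step in each block in turn. Its convergence to critical points is studied in [11], and stationarity rates for several blocks are given by Fatemi et al. [5]. Global methods for the biconvex case are surveyed in [7].

Two classical results frame the global complexity of (P). For Lipschitz functions it is of order $\varepsilon^{-d}$ [15]. For jointly DC functions with Lipschitz components, the approximation theorems of Dudley [4] and Bronshtein–Ivanov [2] give the exponent $d/2$; see Pirani [17] for recent bounds of this type. These theorems do not apply to (P), because even a partially convex function need not be DC [3]. Applying them on the slices of an $\varepsilon$-grid gives only the exponent $m+n/2$, for $m\le n$.

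In this work we prove the following, for fixed dimensions and continuous, uniformly Lipschitz components. No differentiability, strong convexity or subanalyticity is needed.

- One convex subproblem of ADCA, with the frozen block and the dual vector drawn uniformly at random, gives an $\varepsilon$-global solution with probability at least of order $\varepsilon^{d/2}(\log(1/\varepsilon))^{1-d/2}$ (Theorem 3.1).
- No adaptive randomized algorithm that uses local information and convex block subproblems beats independent repetition of this step by more than a constant factor in the worst case (Theorem 3.2).
- A fixed list of $O(\varepsilon^{-d/2}(\log(1/\varepsilon))^{d/2+3})$ starting points contains a successful one for every instance (Theorem 3.3).
- With $k\ge2$ blocks of sizes $n_1\ge\dots\ge n_k$, the exponent is $(n_1+n_2)/2+n_3+\dots+n_k$, and we also determine the logarithmic factor (Theorem 4.1).

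Thus two-block partial DC programs have the same exponent as DC programs. They are harder by exactly the factor $(\log(1/\varepsilon))^{d/2-1}$, when each class is given its own convex subproblems. With three or more blocks the exponent itself is larger.

The idea of trading the volume of a convex set against that of its polar was used for polytope approximation by Arya, da Fonseca and Mount [1]. Hiding a small well from an algorithm is the classical method of [15]. The new ingredients are a comparison of the two blocks across sublevel sets, and a well with many scales that matches this comparison.

Our bounds count oracle calls, and coupled constraints are not treated. We leave open the exact power of the logarithm for deterministic algorithms, and for the subclass $f=g-h$ given by a single pair of partially convex functions.

Section 2 collects the geometric tools and fixes the model. Section 3 introduces the randomized algorithm and proves the results for two blocks. Section 4 treats several blocks, and Section 5 gives two applications.

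## 2 Preliminaries

### 2.1 Convex bodies and volume products

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for its closed unit ball, $|\cdot|$ for volume, and $t_+=\max\{t,0\}$. A *convex body* is a compact convex set with nonempty interior. For a convex body $X\subset\mathbb R^n$, let $\|\cdot\|_X$ be the norm with unit ball $X-X$. The dual unit ball is

$$X^\sharp=(X-X)^\circ=\{\xi:\ \langle\xi,x-x'\rangle\le1\ \ \forall x,x'\in X\}.$$

We denote by $\mu_X$ the uniform probability measure on $X$, and by $\nu_X$ the uniform probability measure on $2X^\sharp$.

We use the following known facts.

- **(F1)** For an origin-symmetric convex body $K\subset\mathbb R^n$, one has $2^{-n}|\mathbb B|^2\le|K||K^\circ|\le|\mathbb B|^2$. The lower bound is Kuperberg's form of the Bourgain–Milman inequality [10, Corollary 1.6]. The upper bound is the Blaschke–Santaló inequality.
- **(F2)** For every convex body $K\subset\mathbb R^n$, one has $2^n|K|\le|K-K|\le4^n|K|$ (Brunn–Minkowski and Rogers–Shephard; see [18]).
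- **(F3)** Every convex body in $\mathbb R^n$ has an affine image lying between $\mathbb B$ and $n\mathbb B$ (John [9]).
- **(F4)** For a convex body $K\subset\mathbb R^n$ and $v\in(0,1]$, there is a set $\mathcal N(K,v)\subset K$ of at most $C_nv^{-1}\log(2/v)$ points that meets every convex body $C\subset K$ with $|C|\ge v|K|$.

For (F4), note that by (F3) such a body $C$ contains an ellipsoid of volume at least $n^{-n}|C|$. Ellipsoids have finite VC dimension, so the $\varepsilon$-net theorem applies ([8]; [14, Chapter 10]).

**Lemma 2.1** *For any convex bodies $S,X\subset\mathbb R^n$, one has $|S||S^\sharp|\ge4^{-n}|X||X^\sharp|$.*

*Proof.* By (F2), (F1) and (F2) again,

$$|S||S^\sharp|\ge4^{-n}|S-S||S^\sharp|\ge8^{-n}|X-X||X^\sharp|\ge4^{-n}|X||X^\sharp|.\qquad\square$$

### 2.2 A primal-dual volume estimate for DC programs

A *$\delta$-solution* of a minimization problem is a feasible point whose value exceeds the minimum by at most $\delta$. The next lemma says that a DC program cannot have both few good primal points and few good dual points.

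**Lemma 2.2** *Let $\varphi=g-h$, where $g,h$ are convex on a convex body $X\subset\mathbb R^n$ and 1-Lipschitz for $\|\cdot\|_X$. Let $x_0\in X$ and $s\in(0,1]$. Then there are convex bodies $S\subset X$ and $T\subset2X^\sharp$ such that:*

*(i) $\varphi\le\varphi(x_0)+s$ on $S$;*

*(ii) for $\xi\in T$ and $\delta\ge0$, every $\delta$-solution $x$ of $\min_X(g-\langle\xi,\cdot\rangle)$ satisfies $\varphi(x)\le\varphi(x_0)+\max\{s,2\delta\}$;*

*(iii) $\mu_X(S)\,\nu_X(T)\ge(s/16)^n$.*

*Proof.* Inf-convolution with $\|\cdot\|_X$ extends $h$ to a 1-Lipschitz convex function on $\mathbb R^n$. Hence $h$ has a subgradient $\xi_0\in X^\sharp$ at $x_0$. Let $x_1$ minimize $g-\langle\xi_0,\cdot\rangle$ on $X$, and set

$$G(x)=g(x)-g(x_1)-\langle\xi_0,x-x_1\rangle\ge0.$$

The subgradient inequality for $h$ gives

$$\varphi(x)\le\varphi(x_0)+G(x)-G(x_0)\le\varphi(x_0)+G(x),\qquad x\in X.\tag{2}$$

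Define

$$S=\{x\in X:\ G(x)\le s\},\qquad T=\xi_0+\tfrac s2S^\sharp.$$

Since $G$ is 2-Lipschitz, $S$ contains $x_1+\frac s2(X-x_1)$. So $S$ is a convex body and $\frac s2S^\sharp\subset X^\sharp$, which gives $T\subset2X^\sharp$. Statement (i) follows from (2).

For (ii), write $\xi=\xi_0+\zeta$ and suppose that $t:=G(x)>s$. By convexity, $x_1+\frac st(x-x_1)\in S$. Therefore $\langle\zeta,x-x_1\rangle\le t/2$. Comparing the $\delta$-solution $x$ with $x_1$, we get

$$t\le\langle\zeta,x-x_1\rangle+\delta\le t/2+\delta.$$

Thus $G(x)\le\max\{s,2\delta\}$ in all cases, and (2) gives (ii).

Finally, by Lemma 2.1,

$$\mu_X(S)\nu_X(T)=\frac{(s/2)^n|S||S^\sharp|}{2^n|X||X^\sharp|}\ge(s/16)^n.\qquad\square$$

### 2.3 Partial DC programs and the oracle model

An *instance* of (P) is a function $f$ together with decompositions (1) satisfying the following hypothesis.

**(L)** The functions $g_y,h_y$ are convex on $X$ and 1-Lipschitz for $\|\cdot\|_X$. The functions $g_x,h_x$ are convex on $Y$ and 1-Lipschitz for $\|\cdot\|_Y$. All four are continuous in $(x,y)$.

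The constant 1 is a normalization. If the components have Euclidean Lipschitz constant $L$, and $X,Y$ have diameter at most $R$, one divides the data and $\varepsilon$ by $LR$. Under (L), $f$ is 2-Lipschitz in each block.

An algorithm knows $X$ and $Y$, and may ask two kinds of queries.

- **(O1)** Given $(x,y)$, the oracle returns the germs at $(x,y)$ of the four components, as functions on $X\times Y$. This includes their values and subdifferentials.
- **(O2)** Given $y\in Y$ and a proper lower semicontinuous convex function $\psi$ on $X$, the oracle returns the solution set of $\min_X(g_y+\psi)$. The same query may be asked for $h_y$ and, symmetrically, for $g_x$ and $h_x$.

The subproblems of ADCA correspond to linear $\psi$. General $\psi$ also allows proximal terms and additional convex constraints.

We denote by $Q(\varepsilon)$ the least $Q$ such that some adaptive randomized algorithm, asking at most $Q$ queries, returns an $\varepsilon$-global solution with probability at least $2/3$ on every instance.

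## 3 Partial DC programming and randomized alternative DC algorithm

Step 2 below is the algorithm of [11, Section 4]. Only the initialization is new, and it does not depend on $\varepsilon$.

**RADCA: Randomized Alternative DC Algorithm**

1. Initialization: perform one of the following, each with probability $1/2$.
   - Draw $(y_0,\xi)$ from $\mu_Y\otimes\nu_X$, and compute a solution $x_0$ of $\min_X(g_{y_0}-\langle\xi,\cdot\rangle)$.
   - Draw $(x_0,\zeta)$ from $\mu_X\otimes\nu_Y$, and compute a solution $y_0$ of $\min_Y(g_{x_0}-\langle\zeta,\cdot\rangle)$.
2. For $j=0,1,\dots$, until a stopping criterion is met:
   - take $\xi_j\in\partial h_{y_j}(x_j)$, and compute a solution $x_{j+1}$ of $\min_X(g_{y_j}-\langle\xi_j,\cdot\rangle)$;
   - take $\zeta_j\in\partial h_{x_{j+1}}(y_j)$, and compute a solution $y_{j+1}$ of $\min_Y(g_{x_{j+1}}-\langle\zeta_j,\cdot\rangle)$.

By the subgradient inequality, Step 2 never increases $f$. So it is enough to analyze Step 1.

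### 3.1 Global analysis of RADCA

Fix $\varepsilon\in(0,1]$. Let $E_1\subset Y\times2X^\sharp$ be the set of pairs $(y,\xi)$ such that every $\varepsilon/8$-solution $x$ of $\min_X(g_y-\langle\xi,\cdot\rangle)$ satisfies $f(x,y)\le f^*+\varepsilon$. Define $E_2\subset X\times2Y^\sharp$ symmetrically.

By (L), the complements of these sets are projections of $\sigma$-compact sets, so $E_1$ and $E_2$ are Borel. We write $E_1(y)$ and $E_2(x)$ for their sections, and put

$$p_1=(\mu_Y\otimes\nu_X)(E_1),\qquad p_2=(\mu_X\otimes\nu_Y)(E_2).$$

For $t>0$, consider the two projections of a sublevel set,

$$A_t=\{x\in X:\ \min_Yf(x,\cdot)\le f^*+t\},\qquad B_t=\{y\in Y:\ \min_Xf(\cdot,y)\le f^*+t\}.$$

The functions $\alpha(t)=\mu_X(A_t)$ and $\beta(t)=\mu_Y(B_t)$ are nondecreasing and right-continuous. If $(\bar x,\bar y)$ solves (P), then

$$\bar x+\tfrac\varepsilon8(X-\bar x)\subset A_{\varepsilon/4},\qquad\bar y+\tfrac\varepsilon8(Y-\bar y)\subset B_{\varepsilon/4}.\tag{3}$$

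**Lemma 3.1** *Let $t,s>0$ with $t+s\le3\varepsilon/4$. For each $y\in B_t$, there are convex bodies $S\subset A_{t+s}$ and $T\subset E_1(y)$ with $\mu_X(S)\nu_X(T)\ge(s/16)^n$. The symmetric statement holds for $x\in A_t$. In particular,*

$$\nu_X(E_1(y))\ge\frac{(s/16)^n}{\alpha(t+s)}\quad(y\in B_t),\qquad\nu_Y(E_2(x))\ge\frac{(s/16)^m}{\beta(t+s)}\quad(x\in A_t).\tag{4}$$

*Proof.* Apply Lemma 2.2 to $\varphi=f(\cdot,y)$ at one of its minimizers, with $\delta=\varepsilon/8$. Part (i) gives $S\subset A_{t+s}$. Part (ii) gives $T\subset E_1(y)$, because $t+\max\{s,\varepsilon/4\}\le\varepsilon$. □

After integration, the first estimate in (4) involves a ratio $\beta/\alpha$ and the second a ratio $\alpha/\beta$. These nearly cancel in the product $p_1p_2$. The following proof handles the shift of level between numerators and denominators, and adds up the contributions of different levels.

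**Theorem 3.1** *Let $n,m\ge1$ and $\varepsilon\in(0,1]$, and assume (L). Then the point $(x_0,y_0)$ produced by RADCA, and hence every later iterate, is an $\varepsilon$-global solution with probability at least*

$$\frac{p_1+p_2}2\ \ge\ p(\varepsilon):=\frac14\Big(\frac\varepsilon{192}\Big)^{d/2}\Big(\log_2\frac{16}\varepsilon\Big)^{1-d/2}.\tag{5}$$

*This remains true if the subproblem of Step 1 is solved only to accuracy $\varepsilon/8$.*

*Proof.* By the definition of $E_1$ and $E_2$, only the inequality in (5) needs proof.

*Step 1. Choice of levels.* Put $t_0=\varepsilon/4$. Given $t_j<3\varepsilon/4$, let $t_{j+1}$ be the least $t\le3\varepsilon/4$ such that

$$\alpha(t)\ge2^n\alpha(t_j)\quad\text{and}\quad\beta(t)\ge2^m\beta(t_j).\tag{6}$$

If there is no such $t$, put $t_{j+1}=3\varepsilon/4$. By right-continuity and (3), $t_{j+1}$ is well defined and larger than $t_j$.

Whenever $t_j<3\varepsilon/4$, we have $1\ge\alpha(t_j)\ge2^{jn}(\varepsilon/8)^n$. So the construction ends with $t_N=3\varepsilon/4$, for some $N\le\log_2(16/\varepsilon)$. Moreover,

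$$\alpha(t_j)\ge2\alpha(t_{j-1}),\qquad\beta(t_j)\ge2\beta(t_{j-1})\qquad(1\le j\le N-1).\tag{7}$$

*Step 2. Cancellation on one interval.* For $0\le j<N$, put $s_j=(t_{j+1}-t_j)/3$. One of the inequalities (6) fails at $t=t_j+2s_j$.

- If $\beta(t_j+2s_j)<2^m\beta(t_j)$, set $\sigma_j=t_j$ and $\tau_j=t_j+s_j$.
- Otherwise $\alpha(t_j+2s_j)<2^n\alpha(t_j)$, and we set $\tau_j=t_j$ and $\sigma_j=t_j+s_j$.

In both cases $\sigma_j,\tau_j\in[t_j,t_{j+1})$, and

$$\alpha(\sigma_j+s_j)\,\beta(\tau_j+s_j)\le2^d\alpha(\tau_j)\,\beta(\sigma_j).$$

Hence the numbers

$$u_j=\frac{(s_j/16)^n\beta(\sigma_j)}{\alpha(\sigma_j+s_j)},\qquad v_j=\frac{(s_j/16)^m\alpha(\tau_j)}{\beta(\tau_j+s_j)}$$

satisfy

$$u_jv_j\ge(s_j/32)^d.\tag{8}$$

*Step 3. Summation.* Let $B'_j=B_{\sigma_j}$ for $j\le1$, and $B'_j=B_{\sigma_j}\setminus B_{\sigma_{j-2}}$ for $2\le j<N$. For $j\ge2$, (7) gives

$$\beta(\sigma_j)\ge\beta(t_j)\ge2\beta(t_{j-1})\ge2\beta(\sigma_{j-2}).$$

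So $\mu_Y(B'_j)\ge\beta(\sigma_j)/2$ for every $j$. Sets $B'_j$ whose indices have the same parity are disjoint. By (4),

$$2p_1\ge\sum_j\int_{B'_j}\nu_X(E_1(y))\,d\mu_Y(y)\ge\frac12\sum_ju_j.$$

In the same way, $p_2\ge\frac14\sum_jv_j$.

Now use the Cauchy–Schwarz inequality, then (8), and then the convexity of $s\mapsto s^{d/2}$ together with $\sum_js_j=\varepsilon/6$:

$$\frac{p_1+p_2}2\ge\sqrt{p_1p_2}\ge\frac14\sum_j\sqrt{u_jv_j}\ge\frac14\sum_j\Big(\frac{s_j}{32}\Big)^{d/2}\ge\frac14N^{1-d/2}\Big(\frac\varepsilon{192}\Big)^{d/2}.$$

Since $d\ge2$ and $N\le\log_2(16/\varepsilon)$, this proves (5). □

**Remark 3.1** The random dual vector is essential. On a product of unit balls, write $w=(x,y)$ and take, up to normalization,

$$g(w)=\|w\|^2+\|w\|,\qquad h(w)=\|w\|^2+\max\{\|w\|,2\varepsilon\}.$$

Every point with $\|w\|>2\varepsilon$ is a fixed point of ADCA with value $0$, whereas $f^*=-2\varepsilon$. So the usual start from a uniformly random primal point succeeds only with probability $O(\varepsilon^d)$.

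### 3.2 Optimality of RADCA

Let $\Delta(x)=(1-\|x\|)_+$. The next lemma decomposes a sum of nested wells with components that differ from a quadratic only near the center.

**Lemma 3.2** *Let $s>0$, and let $a_1,\dots,a_N\ge s$ satisfy $a_{j+1}\le a_j/2$. Put $\gamma_j=s/a_j$ and*

$$\theta_j(t)=-\int_t^\infty\min\{\gamma_j,(2\gamma_j-u)_+\}\,du,\qquad t\ge0,$$

*so that $\theta_j(t)=0$ for $t\ge2s/a_j$. For all $c\in\mathbb R^n$ and $\lambda_1,\dots,\lambda_N\in[0,1]$, the functions*

$$g(x)=\|x\|^2+\sum_j\lambda_j\theta_j(\|x-c\|),\qquad h(x)=g(x)+s\sum_j\lambda_j\Delta\Big(\frac{x-c}{a_j}\Big)$$

*are strongly convex. Each differs from $\|x\|^2$ by a function with Euclidean Lipschitz constant at most 2.*

*Proof.* Up to a common affine function, $g-\frac12\|\cdot\|^2$ and $h-\frac12\|\cdot\|^2$ are functions of $t=\|x-c\|$. Their right derivatives in $t$ are, respectively,

$$\omega(t)=t+\sum_j\lambda_j\theta_j'(t)\qquad\text{and}\qquad\omega(t)-\sum_j\lambda_j\gamma_j\mathbf 1_{\{t<a_j\}}.$$

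The continuous function $\theta'_j$ has slope $-1$ on $[\gamma_j,2\gamma_j]$ and is constant on either side. These intervals have disjoint interiors, because $\gamma_{j+1}\ge2\gamma_j$. Hence $\omega$ is nondecreasing, with $\omega(0)=\sum_j\lambda_j\gamma_j$.

Both derivatives are therefore nonnegative and nondecreasing. A convex nondecreasing function of $\|x-c\|$ is convex, which proves the first claim. The second follows from $0\le\theta_j'\le\gamma_j$ and $\sum_j\gamma_j\le2\gamma_N\le2$. □

**Theorem 3.2** *Let $n,m\ge1$. There are constants $C_1,C_2,\varepsilon_0>0$, depending only on $n$ and $m$, with the following property. For all convex bodies $X\subset\mathbb R^n$, $Y\subset\mathbb R^m$ and all $\varepsilon\in(0,\varepsilon_0]$, the complexity of (P) under (L), with the oracles (O1) and (O2), satisfies*

$$C_1\,\varepsilon^{-d/2}\big(\log(1/\varepsilon)\big)^{d/2-1}\le Q(\varepsilon)\le C_2\,\varepsilon^{-d/2}\big(\log(1/\varepsilon)\big)^{d/2-1}.$$

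*The upper bound is attained by independent repetitions of Step 1 of RADCA.*

*Proof.* For the upper bound, repeat Step 1 independently $\lceil2/p(\varepsilon)\rceil$ times and return the best point. Each repetition costs two queries. By Theorem 3.1, the probability of failure is at most $e^{-2}<1/3$.

For the lower bound, assume $n\ge m$. The model is invariant under invertible affine changes of each block. By (F3), we may therefore assume $\mathbb B\subset X\subset n\mathbb B$ and $\mathbb B\subset Y\subset m\mathbb B$.

*Step 1. The instances.* Let $\Lambda=8d^2$ and $\eta=2\Lambda\varepsilon$, with $\varepsilon$ so small that $\eta<1$. Put

$$N=1+\Big\lfloor\frac{\log_2(1/\eta)}{2n}\Big\rfloor,\qquad s=\frac\eta N.\tag{9}$$

For $1\le j\le N$, let $\rho_j=2^{-(j-1)n}$ and

$$a_j=\sqrt s\,\rho_j^{1/n},\qquad b_j=\sqrt s\,\rho_j^{1/m}.\tag{10}$$

Since $\rho_N\ge\eta^{1/2}\ge s^{m/2}$, we have $s\le b_j\le a_j\le\sqrt s$. Both sequences decrease by a factor of at least 2 at each step. They are chosen so that

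$$(s/a_j)^n\,b_j^m=a_j^n\,(s/b_j)^m=s^{(n+m)/2}\qquad\text{for all }j.\tag{11}$$

For $c=(c_1,c_2)\in\mathbb B\times\mathbb B$, define

$$f_c(x,y)=-s\sum_{j=1}^N\Delta\Big(\frac{x-c_1}{a_j}\Big)\Delta\Big(\frac{y-c_2}{b_j}\Big).$$

Decompose $f_c(\cdot,y)$ by Lemma 3.2 with $\lambda_j=\Delta((y-c_2)/b_j)$, and decompose $f_c(x,\cdot)$ symmetrically.

The four components are continuous in $(x,y)$. Their Euclidean Lipschitz constants in their own block are at most $2d+2$. Also $\|\cdot\|\le2d\|\cdot\|_X$, and likewise for $Y$. So after division by $\Lambda$ we obtain an instance $I_c$ satisfying (L), with optimal value $-\eta/\Lambda=-2\varepsilon$.

Let $I_\emptyset$ be the instance with $f=0$ and components $\|x\|^2/\Lambda$ and $\|y\|^2/\Lambda$. Since $a_j\le s/a_j$ and $b_j\le s/b_j$, the components of $I_c$ and $I_\emptyset$ coincide outside the closed set

$$R_c=\bigcup_{j=1}^N\Big(\{\|x-c_1\|\le2s/a_j,\ \|y-c_2\|\le b_j\}\cup\{\|x-c_1\|\le a_j,\ \|y-c_2\|\le2s/b_j\}\Big).$$

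In particular, all $\varepsilon$-global solutions of $I_c$ lie in $R_c$.

Let $c$ be uniformly distributed on $\mathbb B\times\mathbb B$. By (11), any fixed point belongs to $R_c$ with probability at most

$$q=(2^n+2^m)Ns^{d/2}=(2^n+2^m)\,\eta^{d/2}N^{1-d/2}.$$

*Step 2. Indistinguishability.* Take an algorithm that asks at most $Q$ queries. Fix its random seed and run it on $I_\emptyset$. We attach a point of $X\times Y$ to each query. For (O1) it is the query point. For (O2) it is the unique solution of the subproblem, paired with the frozen block. Together with the output, this gives at most $Q+1$ points, none of which depends on $c$.

Suppose the point attached to a query lies outside $R_c$. Then the query has the same answer for $I_c$. This is clear for (O1). For (O2), the two convex objectives agree near the solution found for $I_\emptyset$. That solution is thus a strict local minimizer for $I_c$, and by convexity it is the unique minimizer.

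Consequently, with probability at least $1-(Q+1)q$ over $c$, the run on $I_c$ is identical to the run on $I_\emptyset$ and its output lies outside $R_c$. Averaging over the seed, we see that success probability $2/3$ on every instance forces $(Q+1)q\ge2/3$. Since $N\ge\log_2(1/\eta)/(2n)$, this is the required lower bound for small $\varepsilon$. □

**Remark 3.2** Suppose $f=g-h$ with $g,h$ jointly convex and 1-Lipschitz for $\|\cdot\|_{X\times Y}$, and allow convex subproblems in the joint variable. Apply Lemma 2.2 on $X\times Y$ at a global solution, with $s=\varepsilon$. It shows that either a uniform primal point or a uniform dual point succeeds with probability at least $(\varepsilon/16)^{d/2}$.

Conversely, Step 2 above applies to the convex functions

$$g(w)=\|w\|^2,\qquad h(w)=\|w\|^2+(\eta-\|w-c\|^2)_+,$$

and gives a lower bound of order $\varepsilon^{-d/2}$. This recovers the order $\varepsilon^{-d/2}$ for DC programs, with no logarithm.

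The same example shows that the exponent $d/2$ is sharp for differences of two partially convex functions. The instances $I_c$ use different components in the two blocks, so they do not decide whether the logarithm is needed in that subclass.

### 3.3 A universal list of starting points

**Theorem 3.3** *Let $X,Y$ be convex bodies and $\varepsilon\in(0,1]$. There are sets $\mathcal L_1\subset Y\times2X^\sharp$ and $\mathcal L_2\subset X\times2Y^\sharp$, depending only on $X$, $Y$ and $\varepsilon$, with at most*

$$C_{n,m}\,\varepsilon^{-d/2}\big(\log(16/\varepsilon)\big)^{d/2+3}$$

*elements in total, that have the following property. For every instance satisfying (L), Step 1 of RADCA performed at one of these elements yields an $\varepsilon$-global solution. Accuracy $\varepsilon/8$ in the subproblems is sufficient.*

*Proof.* Put $\ell=\lceil\log_2(16/\varepsilon)\rceil$, $s=\varepsilon/(2\ell)$ and $q=(s/32)^{d/2}$. Using (F4), define

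$$\mathcal L_1=\bigcup_{0\le i\le\log_2(1/q)}\mathcal N(Y,2^{-i-2})\times\mathcal N(2X^\sharp,2^iq),$$

and define $\mathcal L_2$ symmetrically. These sets have $O(q^{-1}\log^3(2/q))$ elements, which is the stated bound. We show that $\mathcal L_1$ meets $E_1$ or $\mathcal L_2$ meets $E_2$.

Let $\hat\alpha(t)$ be the supremum of $\mu_X(C)$ over convex bodies $C\subset A_t$, and define $\hat\beta(t)$ likewise. By (3), $\hat\alpha\hat\beta\ge(\varepsilon/8)^d$ at level $\varepsilon/4$, while $\hat\alpha\hat\beta\le1$ at all levels. So for some $t=\varepsilon/4+js$ with $0\le j<\ell$,

$$\hat\alpha(t+s)\hat\beta(t+s)\le2^d\hat\alpha(t)\hat\beta(t).$$

It follows that

$$\frac{(s/16)^n\hat\beta(t)}{\hat\alpha(t+s)}\cdot\frac{(s/16)^m\hat\alpha(t)}{\hat\beta(t+s)}\ge q^2.$$

By symmetry, assume that the first factor is at least $q$. By Lemma 3.1, for each $y\in B_t$ the section $E_1(y)$ contains a convex body $T(y)$ with $\nu_X(T(y))\ge q/\hat\beta(t)$. In particular, $\hat\beta(t)\ge q$.

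Choose the integer $i$ with $2^{-i-1}<\hat\beta(t)\le2^{-i}$. Then $0\le i\le\log_2(1/q)$. The set $B_t$ contains a convex body of measure at least $2^{-i-2}$, and hence a point $y\in\mathcal N(Y,2^{-i-2})$. Since $\nu_X(T(y))\ge2^iq$, the body $T(y)$ contains a point $\xi\in\mathcal N(2X^\sharp,2^iq)$. Thus $(y,\xi)\in\mathcal L_1\cap E_1$. □

## 4 Multi-block partial DC programming

Let $k\ge2$, and let $X_i\subset\mathbb R^{n_i}$ be convex bodies with $n_1\ge\dots\ge n_k\ge1$. Consider

$$(P_k)\qquad f^*=\min\{f(x_1,\dots,x_k):\ x_i\in X_i\}.$$

Hypothesis (L) now means that $f=g^i-h^i$ for each $i$. Here $g^i,h^i$ are continuous, and as functions of $x_i$ they are convex and 1-Lipschitz for $\|\cdot\|_{X_i}$. This is the Lipschitz version of the multi-block DC class of [5]. The oracles and $Q(\varepsilon)$ are defined as before, with all blocks but one frozen in (O2).

Step 1 of RADCA becomes the following. Choose $i$ uniformly from $\{1,\dots,k\}$. Independently draw the other blocks uniformly, and draw $\xi$ from $\nu_{X_i}$. Then minimize $g^i-\langle\xi,x_i\rangle$ over $x_i\in X_i$.

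In this section subproblems are solved exactly. We denote by $p_i$ the probability, given the choice of $i$, that all solutions of the subproblem give $\varepsilon$-global solutions. We first show that the logarithm disappears when the second and third blocks have the same size.

**Lemma 4.1** *Let $k=3$, $n_1=n$ and $n_2=n_3=m$. Under (L), for $\varepsilon\in(0,1]$,*

$$\max_ip_i\ge8^{-(n+2m)/4}\,(\varepsilon/64)^{(n+3m)/2}.$$

*Proof.* Put $p=\max_ip_i$ and $d=n+2m$. All volumes are normalized. Let $V(t)$ be the volume of $\Omega_t=\{f\le f^*+t\}$. Let $\Pi_i(t)$ be the projection of $\Omega_t$ that forgets block $i$, and let $V_i(t)$ be its volume.

Take $t,s>0$ with $t+s\le\varepsilon$. For $z\in\Pi_i(t)$, let $\omega(z)$ be the volume of the fiber of $\Omega_{t+s}$ over $z$. By Lemma 2.2, $\omega(z)>0$, and the successful dual vectors at $z$ have measure at least $(s/16)^{n_i}/\omega(z)$. The Cauchy–Schwarz inequality gives

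$$V_i(t)^2\le\int_{\Pi_i(t)}\omega\cdot\int_{\Pi_i(t)}\frac1\omega\le V(t+s)\,p\,(16/s)^{n_i}.\tag{12}$$

The Loomis–Whitney inequality for a product of three probability spaces ([13], [6]) states that $V_1V_2V_3\ge V^2$. Multiplying (12) over $i$, we therefore obtain

$$p^3V(t+s)^3\ge(s/16)^dV(t)^4.\tag{13}$$

Shrink $X_2$ and $X_3$ by the ratio $\varepsilon/16$ about a global solution. Since $f$ is 2-Lipschitz in each block, this shows that $V_1(\varepsilon/4)\ge(\varepsilon/16)^{2m}$. So (12), with $i=1$ and $t=s=\varepsilon/4$, yields

$$p\,V(\varepsilon/2)\ge(\varepsilon/64)^{n+4m}.\tag{14}$$

In particular $p>0$. Set

$$t_j=\varepsilon(1-2^{-j-1}),\qquad U_j=(\varepsilon/64)^d\,V(t_j)/p^3.$$

Then (13), with $s=\varepsilon2^{-j-2}$, reads $U_{j+1}^3\ge2^{-jd}U_j^4$. If $U_0\ge8^d$, induction gives $U_j\ge2^{(j+3)d}$ for all $j$. This is impossible because $V\le1$.

Hence $U_0<8^d$. Together with (14), this gives $p^4\ge8^{-d}(\varepsilon/64)^{2n+6m}$. □

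**Theorem 4.1** *Consider $(P_k)$ under (L), with the oracles (O1) and (O2). Put $D=(n_1+n_2)/2$ and $r=n_3+\dots+n_k$. As $\varepsilon\to0$,*

$$Q(\varepsilon)\asymp\begin{cases}\varepsilon^{-(D+r)}\big(\log(1/\varepsilon)\big)^{D-1}&\text{if }k=2\text{ or }n_3<n_2,\\[1mm]\varepsilon^{-(D+r)}&\text{if }k\ge3\text{ and }n_3=n_2,\end{cases}$$

*with constants depending only on $n_1,\dots,n_k$. In both cases, independent repetitions of Step 1 of RADCA attain this order.*

*Proof.* By Theorem 3.2 we may assume $k\ge3$. Write $n=n_1$, $m=n_2$ and $d=n_1+\dots+n_k$.

*Upper bound.* Let $\bar x$ be a global solution, and put

$$W_l=\bar x_l+\frac\varepsilon{4k}(X_l-\bar x_l).$$

A uniform point of $X_l$ lies in $W_l$ with probability $(\varepsilon/(4k))^{n_l}$.

Fix $x_l\in W_l$ for all $l\ge3$. The remaining two-block program satisfies (L), and its optimal value is at most $f^*+\varepsilon/2$. Applying Theorem 3.1 to it with accuracy $\varepsilon/2$, and integrating over the fixed blocks, we get

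$$p_1+p_2\ge\Big(\frac\varepsilon{4k}\Big)^r\cdot\frac12\Big(\frac\varepsilon{384}\Big)^D\Big(\log_2\frac{32}\varepsilon\Big)^{1-D}.$$

If $n_3=m$, fix instead the blocks $l\ge4$ and use Lemma 4.1. Then $p_1+p_2+p_3$ is at least a constant times

$$\varepsilon^{r-m}\,\varepsilon^{(n+3m)/2}=\varepsilon^{D+r}.$$

One run of Step 1 succeeds with probability at least $(p_1+\dots+p_k)/k$. Independent repetition gives both upper bounds.

*Lower bound.* Normalize the bodies by (F3), and let $\Lambda=8d^2$ and $\eta=2\Lambda\varepsilon<1$. If $n_3<m$, define $N$ and $s$ by (9). If $n_3=m$, take $N=1$ and $s=\eta$. In both cases, define $a_j,b_j$ by (10) with

$$\rho_j=s^{n_3/2}\,2^{-(j-1)n}.$$

Then $s^{m/2}\le\rho_j\le1$. So $s\le b_j\le a_j\le\sqrt s$, and (11) still holds. For $c$ uniformly distributed on the product of the unit balls, set

$$f_c=-s\sum_{j=1}^N\Delta\Big(\frac{x_1-c_1}{a_j}\Big)\Delta\Big(\frac{x_2-c_2}{b_j}\Big)\prod_{l\ge3}\Delta\Big(\frac{x_l-c_l}\eta\Big).$$

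Its minimum is $-\eta$.

In blocks 1 and 2, decompose $f_c$ by Lemma 3.2, taking for $\lambda_j$ the product of the factors $\Delta$ in the other blocks. These components differ from the quadratics only on the closed set described in the proof of Theorem 3.2, intersected with $\{\|x_l-c_l\|\le\eta\ \ \forall l\ge3\}$. By (11), a fixed point lies in this set with probability at most $(2^n+2^m)Ns^D\eta^r$.

In a block $l\ge3$, we can write

$$f_c=-\eta\,\lambda\,\Delta\big((x_l-c_l)/\eta\big),$$

where $\lambda\in[0,1]$ depends continuously on the other blocks. Apply Lemma 3.2 with a single term, whose height and radius are both $\eta$. The components differ from $\|x_l\|^2$ only on the closed set where

$$\|x_1-c_1\|\le a_1,\qquad\|x_2-c_2\|\le b_1,\qquad\|x_i-c_i\|\le\eta\quad(i\ge3,\ i\ne l).$$

A fixed point lies in this set with probability at most

$$a_1^nb_1^m\eta^{r-n_l}=s^{D+n_3}\eta^{r-n_l}\le s^D\eta^r,$$

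because $s\le\eta<1$ and $n_l\le n_3$.

After division by $\Lambda$, the instance satisfies (L). It agrees with the null instance outside a closed set that contains any fixed point with probability at most

$$q=(2^{n+1}+k)\,\eta^{D+r}N^{1-D}.$$

Step 2 of the proof of Theorem 3.2 applies unchanged and gives $Q(\varepsilon)+1\ge2/(3q)$. This is the claimed bound in both cases. □

For example, $k$ scalar blocks give the order $\varepsilon^{-(k-1)}$. For three blocks of equal size $n$ the order is $\varepsilon^{-2n}$, compared with $\varepsilon^{-3n/2}$ for DC programs in the same variables.

## 5 Applications

### 5.1 Nonconvex feasibility problems

Let $u,v$ be partially convex on $X\times Y$, and $\frac12$-Lipschitz in each block for the norms of Section 2. Consider the system

$$u(x,y)\le0\le v(x,y).$$

It asks for a point of one partially convex set that lies outside another. The residual

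$$f=\max\{u,-v\}=\max\{u+v,0\}-v$$

satisfies (L). Let $\hat f$ be the best value obtained from the list of Theorem 3.3.

- If $\hat f\le\varepsilon$, we have a point that violates each constraint by at most $\varepsilon$.
- If $\hat f>\varepsilon$, then $f^*\ge\hat f-\varepsilon>0$, which certifies that the system is infeasible.

The test uses $O(\varepsilon^{-(n+m)/2}(\log(16/\varepsilon))^{(n+m)/2+3})$ convex subproblems, all of which can be solved in parallel.

### 5.2 Matrix factorization problems

Let $U$ and $V$ range over convex bodies in $\mathbb R^{a\times p}$ and $\mathbb R^{p\times b}$. The penalized factorization model of [11, Section 5.2] has the form

$$f(U,V)=R_1(U)+R_2(V)+d_1(UV)-d_2(UV).$$

Assume that $d_1,d_2$ are convex and finite everywhere, and that $R_1,R_2$ are differences of such functions. The natural block components are then continuous and uniformly Lipschitz, so (L) holds after scaling.

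By Theorem 3.1, for small $\varepsilon$ one run of RADCA gives an $\varepsilon$-global factorization with probability at least

$$C\,\varepsilon^{p(a+b)/2}\big(\log(1/\varepsilon)\big)^{1-p(a+b)/2},$$

where $C>0$ depends on the dimensions, the diameters and the Lipschitz constants. These objectives are also jointly DC, so the gain here is that subproblems in one factor suffice. The lower bound of Theorem 3.2 is not claimed for this special family.
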